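# The Optimal PAC Bound Contains Turán's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity of realizable PAC learning is known up to a constant factor [Hanneke, 2016], and a majority of three empirical risk minimizers attains it [Velegkas, 2026, Rawal and Zhivotovskiy, 2026]. A constant factor in the sample size still leaves the best failure probability undetermined up to a power. What is the optimal bound *itself*? The natural candidate is the binomial tail $\mathbb P\{\mathrm{Bin}(n,\varepsilon)<d\}$, which is the exact answer for convex problems with $d$ parameters. We show that no learner attains it for every class of VC dimension $d\ge2$. For fixed $d\ge2$ and $n\varepsilon$ up to a power of $1/\varepsilon$, the optimal failure probability has order $(n\varepsilon)^de^{-n\varepsilon}$. The sample complexity in this range is therefore $(\log(1/\delta)+d\log\log(1/\delta)+O_d(1))/\varepsilon$. The excess over the binomial tail comes from hypergraphs without cliques. For multiclass learning at low target accuracy we identify the leading constant exactly, at all sample sizes. It is the Turán density of the complete $d$-uniform hypergraph on $d+1$ vertices.

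## 1 Introduction

A learner in the realizable PAC model [Valiant, 1984] observes $n$ independent draws from an unknown distribution $P$. They are labeled by an unknown member $f^\star$ of a known class $\mathcal F$ of VC dimension $d$. With probability at least $1-\delta$, its output $h$ should satisfy

$$\mathrm{err}_P(h):=\mathbb P_{X\sim P}\{h(X)\ne f^\star(X)\}\le\varepsilon .$$

Following work of Simon [2015], Hanneke [2016] matched the lower bound of Ehrenfeucht et al. [1989] and showed that the required number of examples is

$$\Theta\left(\frac{d+\log(1/\delta)}{\varepsilon}\right).\tag{1}$$

The same rate is attained by bagging [Larsen, 2023] and by a vote of one-inclusion predictors [Aden-Ali et al., 2023]. Aden-Ali et al. [2024] conjectured that a majority of three empirical risk minimizers (ERMs) attains it too. Velegkas [2026] and Rawal and Zhivotovskiy [2026] proved this conjecture.

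These learners are optimal up to the constant hidden in (1). The smallest explicit value we know of in the literature is $9.64$ [Aden-Ali et al., 2023]. This constant sits in the exponent of the failure probability, and some of the loss belongs to the algorithms. For example, take a two-point domain and two concepts that differ only on a point of mass just above $\varepsilon$. For one of the two targets, majority-of-three fails whenever its first two blocks miss that point. This has probability about $e^{-2n\varepsilon/3}$, while the whole sample misses the point with probability about $e^{-n\varepsilon}$.

There is a natural guess for the exact answer. Campi and Garatti [2008] proved that the solution of a convex program with $d$ variables and $n$ random constraints violates more than an $\varepsilon$ fraction of all constraints with probability at most

$$\mathbb P\{\mathrm{Bin}(n,\varepsilon)<d\},\tag{2}$$

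and that this bound is attained. It is the tail of the $\mathrm{Beta}(d,n-d+1)$ law, whose mean is $d/(n+1)$. That mean is exactly the expected-error guarantee of the one-inclusion algorithm on every VC class [Haussler et al., 1994], and its leading constant cannot be improved [Li et al., 2001]. One might therefore expect (2) to be the optimal PAC bound. We show that it is not, and we find what replaces it.

**Main contribution.** Write $t=n\varepsilon$. For small $\varepsilon$, the tail (2) has order $t^{d-1}e^{-t}$. We prove that for each fixed $d\ge2$, and $t$ up to a power of $1/\varepsilon$, the minimax failure probability over classes of VC dimension $d$ has order

$$t^{d}e^{-t}.\tag{3}$$

This determines the sample complexity up to an *additive* $O_d(1/\varepsilon)$. At high confidence, the hardest classes of VC dimension $d$ behave as though they had $d+1$ parameters. Dimension one is an exception and obeys (2).

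The extra factor has a combinatorial source. Let $\pi_d$ be the largest asymptotic density of a $d$-uniform hypergraph with no clique on $d+1$ vertices. We raise (2) to the lower bound

$$\mathbb P\{\mathrm{Bin}(n,\varepsilon)<d\}+\pi_d\,\mathbb P\{\mathrm{Bin}(n,\varepsilon)=d\}.\tag{4}$$

For binary classes this holds as $\varepsilon\to0$ with $t$ fixed. For multiclass classes it holds for all $n$ and $\varepsilon$, and we prove a matching upper bound as $\varepsilon\to1$, uniformly in $n$. An exact formula for the multiclass minimax risk would therefore solve Turán's hypergraph problem, which is open for every $d\ge3$.

**Closest earlier work.** Frankl and Pach [1984] used Turán hypergraphs to build large uniform set systems in which no $d+1$ members each have a private point. Our lower bound rests on the same combinatorial fact. We turn it into a bound against all learners using the secret-sharing scheme of Ito et al. [1987]. Our learners modify the prefix averaging of Aden-Ali et al. [2023]. We analyze one of them through the forced-error moments of Velegkas [2026] and Rawal and Zhivotovskiy [2026], with a counting step in the style of Clarkson and Shor [1989].

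## 2 Setting and main results

Instance spaces are countable, label sets are finite, and logarithms are natural. A learner may use internal randomness and may know $\mathcal F$, $n$ and $\varepsilon$. For $\varepsilon\in(0,1)$, the minimax failure probability is

$$\delta_d(n,\varepsilon):=\sup_{\mathcal F}\ \inf_{\text{learner}}\ \sup_{P,\ f^\star\in\mathcal F}\ \mathbb P\{\mathrm{err}_P(h)>\varepsilon\}.$$

The first supremum is over binary classes of VC dimension at most $d$, and the output $h$ is a function $\mathcal X\to\{0,1\}$. Since examples can be ignored, $\delta_d$ is nonincreasing in $n$. The sample complexity is $n_d(\varepsilon,\delta):=\min\{n:\delta_d(n,\varepsilon)\le\delta\}$.

For multiclass problems the relevant parameter is the DS dimension [Daniely and Shalev-Shwartz, 2014]. A finite set is *DS-shattered* if the class realizes on it a nonempty family of labelings with the following property: for each member and each point, some other member differs from it at exactly that point. The DS dimension is the largest size of such a set.

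We define $\delta_d^{\rm mc}(n,\varepsilon)$ as above, using classes of DS dimension at most $d$. Here we also let the output randomize its prediction at each test point, and $\mathrm{err}_P$ averages over that randomness.

Call a $d$-uniform hypergraph *clique-free* if every set of $d+1$ vertices contains a $d$-set that is not an edge. Let $\mathrm{ex}_d(k)$ be the largest number of edges of such a hypergraph on $k$ vertices. The Turán density is

$$\pi_d:=\lim_{k\to\infty}\mathrm{ex}_d(k)\Big/\binom kd .$$

The limit exists, $\pi_1=0$, and $\pi_2=1/2$. Turán conjectured that $\pi_3=5/9$; see Keevash [2011]. Also $\pi_d\ge1/2$ for all $d\ge2$ (Appendix A). Finally, put $\kappa_d:=d!\,e^d/d^d$, so that $\kappa_d\le e\sqrt d$ by Stirling's bound.

### 2.1 Main theorems

Our first result determines the minimax failure probability up to a factor that depends only on $d$.

**Theorem 2.1.** *Let $d\ge2$, and suppose that $t=n\varepsilon$ satisfies $d<t\le\varepsilon^{-2^{1-d}}/200$. Then*

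$$c_d\,t^de^{-t}\le\delta_d(n,\varepsilon)\le C_d\,t^de^{-t},\qquad c_d:=\frac{d!}{2e^2d^{2d}},\quad C_d:=2\Big(\frac ed\Big)^d .$$

Inverting this bound gives the sample complexity.

**Corollary 2.2.** *For every $d\ge2$ there is a constant $C_d'$ such that, whenever $C'_d\le\log(1/\delta)\le\varepsilon^{-2^{1-d}}/400$,*

$$\left|\,n_d(\varepsilon,\delta)-\frac{\log(1/\delta)+d\log\log(1/\delta)}{\varepsilon}\right|\le\frac{C'_d}{\varepsilon}.$$

The assumption $d\ge2$ is needed, because $\delta_1(n,\varepsilon)\le(1-\varepsilon)^n$ (Proposition A.1). In the small-error limit the constants become much tighter, and the Turán density appears.

**Theorem 2.3.** *Fix $d\ge1$ and $t>0$, and let $N$ be Poisson with mean $t$. As $\varepsilon\to0$ and $n\varepsilon\to t$,*

$$\liminf\delta_d(n,\varepsilon)\ \ge\ \mathbb P\{N<d\}+\pi_d\,\mathbb P\{N=d\}.$$

*If $t>d$, then also $\limsup\delta_d(n,\varepsilon)\le\kappa_d\,\mathbb P\{N=d\}$.*

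So for $d\ge2$ the bound (2) is unattainable at every value of $t$. For $t>d$ our two bounds differ by a factor of at most $2e\sqrt d$.

In the multiclass setting both bounds hold at finite sample sizes, and the constant $\pi_d$ is exact when the target accuracy $1-\varepsilon$ is small.

**Theorem 2.4.** *Let $d\ge1$, $\varepsilon\in(0,1)$ and $N\sim\mathrm{Bin}(n,\varepsilon)$.*

1. *For every $n$, $\ \delta^{\rm mc}_d(n,\varepsilon)\ge\mathbb P\{N<d\}+\pi_d\,\mathbb P\{N=d\}$.*
2. *For every $n>d/\varepsilon$, $\ \delta^{\rm mc}_d(n,\varepsilon)\le\kappa_d\,\mathbb P\{N=d\}$.*
3. *Uniformly over $n>d$,*
$$\lim_{\varepsilon\to1}\frac{\delta^{\rm mc}_d(n,\varepsilon)}{\mathbb P\{N=d\}}=\pi_d .$$

All three statements also hold for the deterministic closure algorithm on binary intersection-closed classes (Proposition A.2).

### 2.2 A technical tool from Haussler et al. [1994] and Pabbaraju [2026]

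Our upper bounds use the dimension only through the leave-one-out guarantee of the one-inclusion algorithm. The binary case is due to Haussler et al. [1994]. The multiclass case combines the density bound of Pabbaraju [2026, Theorem 1] with the hypergraph orientation of Aden-Ali et al. [2023].

**Lemma 2.5.** *Let $\mathcal F$ have VC dimension, or DS dimension, at most $d$. There is a deterministic rule that maps each finite set $T$, labeled by a member of $\mathcal F$, to a classifier $A_T$ agreeing with those labels, such that for every $f^\star\in\mathcal F$ and every finite $U\subseteq\mathcal X$ labeled by $f^\star$,*

$$\big|\{x\in U:A_{U\setminus\{x\}}(x)\ne f^\star(x)\}\big|\le d .$$

We apply $A$ to a sequence by passing to its set of distinct points. A repeated point is never a leave-one-out error, so the same bound holds for sequences.

## 3 Proof overview

The phenomenon is already visible for $d=2$. Let the instances be the points and the planes of a three-dimensional projective space over a large finite field. A concept is a line. It labels positively the points on it and the planes through it.

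Two points determine the line, and so do two planes. Any three positive examples include two of the same kind, so the VC dimension is at most two. However, one point and one plane do *not* determine the line.

Now give the positive points and the positive planes mass about $\varepsilon/2$ each, and spread the remaining mass over negative examples. The learner cannot locate the line if it sees at most one positive example of each kind. This has probability about

$$e^{-t}\Big(1+\frac t2\Big)^2=e^{-t}\Big(1+t+\frac12\cdot\frac{t^2}{2}\Big).$$

The first two terms are (2). The factor $1/2$ in the last term is the density of the complete bipartite graph of uninformative pairs.

In general, we make the uninformative $d$-sets the edges of a hypergraph. The dimension stays at most $d$ provided that every $d+1$ positive examples include $d$ that determine the target. This says exactly that the hypergraph is clique-free. Secret sharing realizes every such hypergraph, which gives (4).

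For the upper bounds, we order the sample at random and run $A$ on its prefixes. With probability at least $\binom sd/\binom nd$, every example after position $s$ is predicted correctly from the earlier ones. The learner can check this event, so it can *condition* the ordering on it. For independent data, a long run of correct predictions by inaccurate predictors is exponentially unlikely. Conditioning multiplies that probability by a factor of order $n^d$. This factor looks like the usual slack in a Chernoff bound for (2), but the lower bound shows that it is needed.

To recover $\pi_d$ from above, we take $s=d$. When $\varepsilon$ is close to one, almost all of the failure probability comes from orderings whose first $d$ examples give a predictor that is wrong almost everywhere. By Lemma 2.5, such $d$-sets form an essentially clique-free hypergraph. Their probability is therefore at most $\pi_d+o(1)$.

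### 3.1 Comparison with the analysis of Velegkas [2026]

Velegkas expands the $k$th moment of the overlap of two error sets into probabilities of erring on $k$ prescribed points. He then bounds these by adding one point at a time. Each step costs a constant factor, and that constant ends up in the exponent of the tail bound.

We use the same kind of expansion, but we bound a weighted sum over all $k$ at once. For our learner, suitably weighted forced-error probabilities are at most the probabilities of *disjoint* events, so nothing is lost per point. The price is a less simple learner.

## 4 Formal Proof Details

We begin with the structure behind all of our lower bounds.

**Definition 4.1.** A *share system* with parameters $(k,q,Q)$ consists of a set $V$ of $k\ge d+2$ vertices, a finite set $\Theta$ of secrets, a share $\theta^v\in[Q]$ for each $\theta\in\Theta$ and $v\in V$, and a family of subsets of $V$ called *blind*. We require two properties.

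- **(S1)** Every set of $d+1$ vertices contains $d$ vertices whose shares determine $\theta$.
- **(S2)** For every blind $T$ there are a set $E\supseteq T$ with $|E|\le d$ and a partition of $\Theta$ into blocks of size $q$, such that distinct secrets in a block have equal shares at every $v\in E$ and different shares at every $v\notin E$.

**Lemma 4.2.** *(a) Let $H$ be a clique-free $d$-uniform hypergraph on $k\ge d+2$ vertices, and let $q\ge2$. For some $Q$ there is a share system whose blind sets are the edges of $H$ and all sets of size less than $d$.*

*(b) Let $d\ge2$ and let $q$ be prime. There is a share system with $k=dq$ and $Q=q^{2^{d-1}}$ whose blind sets are the edges of the complete $d$-partite hypergraph with parts of size $q$.*

*Proof.* (a) Let $\Delta$ consist of the edges of $H$ and all $(d-1)$-sets. Put $\Theta=[q]^\Delta$, and let $\theta^v$ list the coordinates $\theta_E$ with $v\notin E$.

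Any $d+1$ vertices contain a $d$-set that is not an edge. That set lies in no member of $\Delta$, so its shares reveal every coordinate. This is (S1).

For (S2), choose $E\in\Delta$ containing $T$, and put two secrets in the same block when they agree outside coordinate $E$.

(b) Let $\Theta$ be the space of multilinear polynomials in $u_1,\dots,u_d$ over $\mathbb F_q$, and let $V=[d]\times\mathbb F_q$. The share of $(i,a)$ is the polynomial obtained by substituting $u_i=a$.

Any $d+1$ vertices include two with the same $i$. These determine $\theta$, because $\theta$ has degree at most one in $u_i$. Since $d\ge2$, this gives (S1).

For $T=\{(i,a_i):i\in[d]\}$, take $E=T$, and let the blocks be the cosets of the span of $\prod_i(u_i-a_i)$. This product becomes the zero polynomial under $u_i=a$ exactly when $a=a_i$. This gives (S2). □

Given a share system and $\varepsilon$, put

$$\alpha:=\frac{\varepsilon}{k-d-1},\qquad\varepsilon':=k\alpha .$$

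When $\varepsilon'\le1$, consider $n$ independent trials. Each selects any given vertex with probability $\alpha$, and selects nothing with probability $1-\varepsilon'$. Let $p_T$ be the probability that the set of selected vertices is $T$, and let $p_{\rm blind}$ be the sum of $p_T$ over blind $T$.

**Lemma 4.3.** *(a) If $\varepsilon'\le1$, then $\delta_d^{\rm mc}(n,\varepsilon)\ge(1-k/q)\,p_{\rm blind}$.*

*(b) If $\varepsilon'Q\le1/2$ and $M\ge\max\{1,2n\varepsilon'\}$, then $\delta_d(n,\varepsilon)\ge(1-6M/q)\,p_{\rm blind}$.*

*Proof.* In both parts we draw $\theta$ uniformly and bound the average failure probability. We may therefore fix the learner's internal randomness.

(a) Take the domain $V\cup\{*\}$, with $f_\theta(v)=\theta^v$ and $f_\theta(*)=1$. Among any $d+1$ points, one has its label determined by the others, either because it is $*$ or by (S1). So the DS dimension is at most $d$. Give each vertex mass $\alpha$, and put the remaining mass on $*$.

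Fix a blind $T$, its set $E$, and a block $\theta_1,\dots,\theta_q$. On a sample whose vertex set is $T$, all $q$ targets give the same labels, and hence the same output.

Let $w_c$ be the expected number of vertices $v\notin E$ at which this output predicts $\theta_c^v$. By (S2), $\sum_cw_c\le k$. The error against $\theta_c$ is at least $\alpha(k-d-w_c)$, so success requires $w_c\ge1$. Thus the learner succeeds for at most $k$ of the $q$ targets. Averaging over blocks and summing over $T$ proves (a).

(b) Take the domain $(V\times[Q])\cup\{*\}$, with $f_\theta(v,y)=\mathbf 1\{y=\theta^v\}$ and $f_\theta(*)=0$.

Suppose that $d+1$ points are shattered. They are all positive for some $\theta$, so their vertices are distinct. By (S1), being positive on a certain $d$ of them forces the secret to be $\theta$, and hence forces the last label. This is a contradiction, so the VC dimension is at most $d$.

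Put $\beta=\alpha/M$. Let $P_\theta$ give mass $\alpha$ to each of the $k$ positive points, mass $\beta$ to every other point of $V\times[Q]$, and the remaining mass to $*$. The remainder is nonnegative because $\varepsilon'Q\le1/2$, and it does not depend on $\theta$.

Again fix a blind $T$, its set $E$, and a block $\theta_1,\dots,\theta_q$. These targets have a common set $G$ of positive points over $E$. Their other positive points form pairwise disjoint sets $B_1,\dots,B_q$, each of size between $k-d$ and $k$.

*One classifier succeeds for few targets.* Let a classifier label $w_c$ points of $B_c$ positively, and put $W=\sum_cw_c$. Its error against $\theta_c$ is at least

$$\alpha(k-d-w_c)+\beta(W-w_c).$$

If this is at most $\varepsilon=\alpha(k-d-1)$, then $(\alpha+\beta)w_c>\beta W$, that is, $w_c>W/(M+1)$. This holds for at most $M+1\le2M$ values of $c$.

*Many targets share each sample.* Let $\mathcal S_c$ be the set of unlabeled sample sequences whose positive points under $\theta_c$ have vertex set exactly $T$. Then $P^n_{\theta_c}(\mathcal S_c)=p_T$. Let $\mathcal S\supseteq\mathcal S_c$ be the set of sequences whose points in $G$ have vertex set exactly $T$.

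Let $\mu$ be the measure obtained from $P_{\theta_c}$ by lowering the mass of each point of $B_c$ to $\beta$. This measure does not depend on $c$. A sequence in $\mathcal S_c$ avoids $B_c$. Its probability under $P^n_{\theta_c}$ therefore equals its $\mu^n$-mass, and its labels are given by the indicator of $G$. So for a fixed sequence, all $c$ for which it lies in $\mathcal S_c$ lead to the same output. Hence

$$\sum_{c=1}^qP^n_{\theta_c}\big(\mathcal S_c\cap\{\text{success}\}\big)\le2M\,\mu^n(\mathcal S).$$

In $\mathcal S_c$, each draw outside $G$ ranges over a set of $\mu$-mass $1-\varepsilon'\ge1/2$. In $\mathcal S$, it ranges over a set of $\mu$-mass at most $1-\varepsilon'+\varepsilon'/M$. Therefore

$$\mu^n(\mathcal S)\le(1+2\varepsilon'/M)^n\,p_T\le e\,p_T .$$

The average probability of seeing $T$ and succeeding is thus at most $(6M/q)\,p_T$. Summing over blind $T$ proves (b). □

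We turn to the upper bounds, and fix a target $f^\star$. Call a sequence $x_1,\dots,x_m$ *$s$-clean* if, for every $j>s$, the rule $A$ trained on $x_1,\dots,x_{j-1}$ is correct at $x_j$. The learner can check this from the labels.

**Lemma 4.4.** *Let $m\ge d$ and $0\le s\le m$. A uniformly random reordering of any sequence of length $m$ is $s$-clean with probability at least $\binom sd/\binom md$.*

*Proof.* The bound is zero if $s<d$. Otherwise, reveal the ordering from the end. Given the entries after position $j$, the $j$th entry is uniform among the $j$ that remain. By Lemma 2.5, at most $d$ of these are mispredicted from the other $j-1$. The probability is therefore at least $\prod_{j=s+1}^m(1-d/j)=\binom sd/\binom md$. □

Fix $z\in(0,1)$. Give the points of a finite set $T$ independent uniform times $\tau_x\in[0,1]$. Call $x$ *late* if $\tau_x>1-z$, and write $T_{<\tau}=\{y\in T:\tau_y<\tau\}$. Say that $T$ is *clean* if $A_{T_{<\tau_x}}$ is correct at every late $x\in T$. We claim that

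$$\mathbb P\{T\text{ is clean}\}\ge(1-z)^d.\tag{5}$$

If $|T|<d$, then with at least this probability no point is late. Otherwise, the number $s$ of points that are not late has law $\mathrm{Bin}(|T|,1-z)$ and is independent of the ordering. Lemma 4.4 then gives the lower bound $\mathbb E\binom sd/\binom{|T|}d=(1-z)^d$.

**The learner.** Let $T$ be the set of distinct sample points.

1. Draw the times of $T$, conditioned on $T$ being clean.
2. For each $x\notin T$, independently draw $\tau_x$ uniformly from $(1-z,1]$.
3. Output the classifier that keeps the observed labels on $T$ and predicts $A_{T_{<\tau_x}}(x)$ at each $x\notin T$.

For finite sets $K\subseteq U$, let $p(U,K)$ be the probability that this learner, trained on $U\setminus K$, errs at every point of $K$.

**Lemma 4.5.** *For every finite $U$, $\ \sum_{K\subseteq U}z^{|K|}p(U,K)\le(1-z)^{-d}$.*

*Proof.* Give all points of $U$ independent uniform times. Let $G_K$ be the event that $U\setminus K$ is clean and that each $x\in K$ is late and is mispredicted from $(U\setminus K)_{<\tau_x}$.

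Conditioned on $U\setminus K$ being clean and on all of $K$ being late, the times are distributed as in the learner. So (5) gives

$$\mathbb P(G_K)\ge(1-z)^dz^{|K|}p(U,K).$$

It remains to show that the events $G_K$ are disjoint. Suppose that $G_K$ and $G_{K'}$ both occur, with $K\ne K'$. Let $x$ be the earliest point of their symmetric difference, say $x\in K\setminus K'$. Then $(U\setminus K)_{<\tau_x}=(U\setminus K')_{<\tau_x}$. By $G_K$, the point $x$ is late and is mispredicted from this set. So $U\setminus K'$ is not clean, a contradiction. □

**Lemma 4.6.** *For all $n$, $\varepsilon$ and $z\in(0,1)$, $\ \delta_d(n,\varepsilon)\le(1-z)^{-d}(1+z\varepsilon)^{-n}$.*

*Proof.* Draw $X_1,\dots,X_n$ from $P$, and let $U$ be their set of distinct values. For $I\subseteq[n]$, let $p_I$ be the probability, given these points, that the learner trained on $(X_i)_{i\notin I}$ errs at every $X_i$ with $i\in I$.

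The learner is correct on its training points. So $p_I=0$ unless $I$ contains every occurrence of each point of $K=\{X_i:i\in I\}$. In that case $K$ determines $I$, $|I|\ge|K|$, and $p_I=p(U,K)$. Hence $\sum_Iz^{|I|}p_I\le(1-z)^{-d}$ by Lemma 4.5.

Let $Z_m$ be the learner's error when trained on $m$ examples. Taking expectations and applying Markov's inequality gives

$$(1-z)^{-d}\ \ge\ \sum_{j=0}^n\binom njz^j\,\mathbb E Z_{n-j}^{\,j}\ \ge\ \sum_{j=0}^n\binom nj(z\varepsilon)^j\,\mathbb P\{Z_{n-j}>\varepsilon\}.$$

Now let the learner first discard each example independently with probability $z\varepsilon/(1+z\varepsilon)$. Its failure probability is the last sum divided by $(1+z\varepsilon)^n$. □

The next two lemmas give the upper bounds of Theorem 2.4. Let $X_1,X_2,\dots$ be independent draws from $P$. Let $a_m$ be the accuracy, that is, one minus the error, of $A$ trained on $X_1,\dots,X_m$. The first lemma is an averaging argument of the kind used for supersaturation [Erdős and Simonovits, 1983].

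**Lemma 4.7.** *For every $k>d$ and $\gamma\in(0,1)$, $\ \mathbb P\{a_d\le\gamma\}\le\mathrm{ex}_d(k)/\binom kd+k\gamma$.*

*Proof.* Call a $d$-set $D\subseteq[k]$ an edge if $A$ trained on $(X_i)_{i\in D}$ errs at $X_j$ for every $j\in[k]\setminus D$. A clique on $d+1$ vertices would give a sequence with $d+1$ leave-one-out errors. So this hypergraph is always clique-free. Taking the expectation of its density gives

$$\frac{\mathrm{ex}_d(k)}{\binom kd}\ge\mathbb E(1-a_d)^{k-d}\ge\mathbb P\{a_d\le\gamma\}-k\gamma.\qquad\square$$

**Lemma 4.8.** *Let $\eta=1-\varepsilon$ and $g(u)=ue^{1-u}$. For $d\le s<n$,*

$$\delta^{\rm mc}_d(n,\varepsilon)\le\frac{\binom nd}{\binom sd}\,\eta^{n-s}.\tag{6}$$

*Moreover, for all $n>d$ and $k>d$,*

$$\delta^{\rm mc}_d(n,\varepsilon)\le\binom nd\eta^{n-d}\left(\frac{\mathrm{ex}_d(k)}{\binom kd}+k\sqrt\eta+g(\eta^{-1/2})\right).\tag{7}$$

*Proof.* The learner reorders its sample uniformly at random, conditioned on being $s$-clean. At a test point it draws $m$ uniformly from $\{s,\dots,n-1\}$ and uses $A$ trained on the first $m$ examples.

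An unconditioned random reordering preserves the law of the sample. So by Lemma 4.4 the failure probability is at most $\binom nd/\binom sd$ times

$$\rho_s:=\mathbb P\Big\{(X_1,\dots,X_n)\text{ is }s\text{-clean and }\sum_{m=s}^{n-1}a_m\le(n-s)\eta\Big\}.$$

Let $I_m$ indicate that $A$ trained on $X_1,\dots,X_m$ is correct at $X_{m+1}$. Its conditional mean given $X_1,\dots,X_m$ is $a_m$. With the convention $0/0=0$, the product $\prod_{m=n-j}^{n-1}I_m/a_m$ therefore has conditional mean at most one given $X_1,\dots,X_{n-j}$.

If these $j$ accuracies sum to at most $b$, their product is at most $(b/j)^j$ by the AM–GM inequality. So for any $b$ determined by $X_1,\dots,X_{n-j}$,

$$\mathbb P\Big\{I_{n-j}=\dots=I_{n-1}=1,\ \sum_{m=n-j}^{n-1}a_m\le b\ \Big|\ X_1,\dots,X_{n-j}\Big\}\le\Big(\frac{b_+}{j}\Big)^j.\tag{8}$$

Taking $j=n-s$ and $b=j\eta$ gives $\rho_s\le\eta^{n-s}$, which proves (6).

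For (7), take $s=d$, and put $r=n-d$ and $u=a_d/\eta$. If $r\ge2$, apply (8) with $j=r-1$ and $b=r\eta-a_d$, and then average over $X_{d+1}$. This gives

$$\rho_d\le\mathbb E\left[a_d\Big(\frac{r\eta-a_d}{r-1}\Big)_+^{r-1}\right]=\eta^r\,\mathbb E\left[u\Big(1+\frac{1-u}{r-1}\Big)_+^{r-1}\right]\le\eta^r\,\mathbb E\,g(u).$$

If $r=1$, then $\rho_d=\eta\,\mathbb E[u\mathbf 1\{u\le1\}]\le\eta\,\mathbb E\,g(u)$ as well.

The function $g$ is at most one and decreases on $[1,\infty)$. Hence $\mathbb E\,g(u)\le\mathbb P\{a_d\le\sqrt\eta\}+g(\eta^{-1/2})$. Lemma 4.7 now gives (7). □

We can now assemble the main results.

*Proof of Theorem 2.1.* The assumption on $t$ gives $t\varepsilon\le1/200$. Apply Lemma 4.6 with $z=1-d/t$. Since $\log(1+z\varepsilon)\ge z\varepsilon-\varepsilon^2/2$,

$$\delta_d(n,\varepsilon)\le(t/d)^de^{d-t+t\varepsilon/2}\le C_d\,t^de^{-t}.$$

For the lower bound, choose a prime $q\in[50t,100t]$ and use the system of Lemma 4.2(b). Since $k=dq$, we have $\varepsilon\le\varepsilon'\le(1+2/q)\varepsilon$. It follows that $n\varepsilon'\le t+1$ and $n\varepsilon'^2\le1$. The assumption on $t$ also gives $Q\le(100t)^{2^{d-1}}\le1/(4\varepsilon)$, so $\varepsilon'Q\le1/2$.

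Lemma 4.3(b) with $M=4t$ now gives $\delta_d(n,\varepsilon)\ge p_{\rm blind}/2$. If exactly $d$ trials select a vertex, they hit all $d$ parts with probability $d!/d^d$. Using $\binom nd\ge(n/d)^d$ and $\log(1-\varepsilon')\ge-\varepsilon'-\varepsilon'^2$, we get

$$p_{\rm blind}\ge\frac{d!}{d^d}\binom nd\varepsilon'^d(1-\varepsilon')^n\ge\frac{d!}{d^d}\Big(\frac td\Big)^de^{-t-2}.\qquad\square$$

*Proof of Corollary 2.2.* Let $L=\log(1/\delta)$. Choose $C>0$, depending only on $d$, with $c_de^C>1$ and $C_d2^de^{-C}\le1$. Put

$$n_-=\left\lfloor\frac{L+d\log L-C}{\varepsilon}\right\rfloor,\qquad n_+=\left\lceil\frac{L+d\log L+C}{\varepsilon}\right\rceil .$$

Once $L$ is large in terms of $d$, we have $d<L\le n_\pm\varepsilon\le2L$, so Theorem 2.1 applies. It gives

$$\delta_d(n_-,\varepsilon)\ge c_de^C\delta>\delta,\qquad\delta_d(n_+,\varepsilon)\le C_d2^de^{-C}\delta\le\delta .$$

Hence $n_-<n_d(\varepsilon,\delta)\le n_+$. □

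*Proof of Theorem 2.3.* Use Lemma 4.2(a) with a hypergraph that has $\mathrm{ex}_d(k)$ edges. Then

$$p_{\rm blind}\ge\mathbb P\{\mathrm{Bin}(n,\varepsilon')<d\}+\frac{d!\,\mathrm{ex}_d(k)}{k^d}\,\mathbb P\{\mathrm{Bin}(n,\varepsilon')=d\}.\tag{9}$$

Fix $k$ and $q$, and put $t'=tk/(k-d-1)$ and $M=2t'+1$. As $\varepsilon\to0$ and $n\varepsilon\to t$, the hypotheses of Lemma 4.3(b) eventually hold. The binomial law in (9) converges to the Poisson law with mean $t'$. Letting $q\to\infty$ and then $k\to\infty$ proves the lower bound.

For $t>d$, Lemma 4.6 with $z=1-d/t$ gives

$$\limsup\delta_d(n,\varepsilon)\le(t/d)^de^{d-t}=\kappa_d\,\mathbb P\{N=d\}.\qquad\square$$

*Proof of Theorem 2.4.* For part 1, note that $\varepsilon'\le1$ for all large $k$. Combine Lemma 4.3(a) with (9), and let $q\to\infty$ and then $k\to\infty$.

For part 2, write $b_m=\mathbb P\{\mathrm{Bin}(m,\varepsilon)=d\}$, so that the right side of (6) is $b_n/b_s$. For $m>d$ we have $b_m/b_{m-1}=m(1-\varepsilon)/(m-d)$. Hence $b_m$ is largest at $s=\lfloor d/\varepsilon\rfloor$, and this $s$ satisfies $d\le s<n$.

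Averaging $b_m$ over a Poisson index $m$ with mean $d/\varepsilon$ gives the probability that a Poisson variable with mean $d$ equals $d$. That probability is $1/\kappa_d$. So $b_s\ge1/\kappa_d$, which proves part 2.

For part 3, the ratio is at least $\pi_d$ by part 1. By (7), for every $k>d$ it is at most

$$\varepsilon^{-d}\left(\frac{\mathrm{ex}_d(k)}{\binom kd}+k\sqrt\eta+g(\eta^{-1/2})\right),$$

which does not depend on $n$. Let $\varepsilon\to1$ and then $k\to\infty$. □

## 5 Conclusion

The optimal PAC bound for VC classes is larger than the binomial tail of a $d$-parameter problem. For $d\ge2$ it has one more power of $n\varepsilon$, and the sample complexity has the second-order term $d\log\log(1/\delta)/\varepsilon$. For multiclass learning at low accuracy, the leading constant is exactly a Turán density.

We have not determined the leading constant for binary classes. Theorem 2.3 places it between $\pi_d$ and $\kappa_d$, and we conjecture that it tends to $\pi_d$ as $t\to\infty$. Our binary lower bound also requires $\log(1/\delta)$ to be at most a power of $1/\varepsilon$, so it does not cover $\delta\to0$ at fixed $\varepsilon$. Finally, our learners are randomized, are tuned to the target error, and use the one-inclusion graph. We do not know whether a rule as simple as majority-of-three attains (3).

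## A Deferred Proofs

*Proof that $\pi_d\ge1/2$ for $d\ge2$.* Color the vertices $1,\dots,k$ independently and uniformly with two colors. Declare a $d$-set an edge if its two smallest elements have different colors. The expected density is $1/2$.

In any $(d+1)$-set, two of the three smallest elements share a color. Deleting the remaining one of these three leaves a non-edge. So the hypergraph is clique-free. □

The next argument uses the known order structure of classes of VC dimension one [Ben-David, 2015].

**Proposition A.1.** *For all $n$ and $\varepsilon$, $\ \delta_1(n,\varepsilon)\le(1-\varepsilon)^n$.*

*Proof.* By flipping labels according to a fixed concept, we may assume that the all-zero function lies in $\mathcal F$. Write $y\preceq x$ if every concept that is positive at $x$ is positive at $y$. Any two positive points of $f^\star$ are comparable, since otherwise they would be shattered.

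Predict $1$ at $y$ exactly when $y\preceq x$ for some positive example $x$. The error set is then an upward-closed subset of the positive points of $f^\star$, and the sample misses it.

These upward-closed sets are nested, so the events of missing them are nested too. Each set of mass greater than $\varepsilon$ is missed with probability at most $(1-\varepsilon)^n$. The sample space is countable, so the union of these nested events obeys the same bound. □

A class is *intersection-closed* if every intersection of its concepts is a concept. The *closure algorithm* returns the smallest concept containing the positive examples [Helmbold et al., 1990].

**Proposition A.2.** *Theorem 2.4 remains true when $\delta^{\rm mc}_d$ is replaced by the worst-case failure probability of the closure algorithm over intersection-closed classes of VC dimension at most $d$.*

*Proof.* The closure algorithm errs only on positive points. Each leave-one-out error $x$ gives a concept that contains all other positive examples but not $x$. Intersections of these concepts with $f^\star$ shatter the set of leave-one-out errors, so there are at most $d$ of them.

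We may therefore use the closure algorithm as $A$ in Lemmas 4.7 and 4.8. Its error on the whole sample is at most its error on any subsample, and so at most the error of the learner in Lemma 4.8. Hence (6) and (7) hold for it.

For the lower bound, take the blind sets of Lemma 4.2(a), together with $V$, as concepts on the domain $V\cup\{*\}$. This class is intersection-closed. Its VC dimension is at most $d$, because a shattered $(d+1)$-set would be a clique.

Let the target be $V$, give each vertex mass $\alpha$, and put the remaining mass on $*$. If the observed vertex set is blind, the algorithm returns that set, and its error is at least $(k-d)\alpha>\varepsilon$. Now apply (9) and let $k\to\infty$. □
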